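# Power-law order flow from memoryless shocks: the exponent 1/2 in the high-frequency limit of a stationary Kyle market with scheduled orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that power-law correlations of the order flow can be an equilibrium effect. We take a stationary Kyle market with Markovian dividends and uncorrelated noise trades, and add rational agents who track random-walk portfolio targets. Each strategic agent answers a private shock with an execution schedule that is optimal for the propagator, and a competitive market maker sets the propagator. An equilibrium always exists. In the high-frequency limit, the rescaled order flow autocovariance of every equilibrium converges to one explicit, parameter-free function with a non-integrable tail $t^{-1/2}$. The correlations are small, but they follow this power law over a diverging number of decades while the price remains diffusive. Schedules are optimal when traders do not observe the flow. Among linear rules, they are also optimal when traders observe it but form an anonymous Poisson crowd. If instead a known finite set of traders all observe it, every regular linear equilibrium has at most one exponential mode per tracker.

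**Keywords:** market microstructure, price impact, order flow, long memory.

## 1 Introduction

Prices in financial markets are hard to forecast, yet the orders that move them are persistent. The autocovariance function (ACF) of the signed order flow decays roughly as $\tau^{-\gamma}$, with $\gamma$ scattered around $1/2$ [2, 3]. When the cumulated flow is fitted by a Brownian motion plus a fractional one, the Hurst exponent $1-\gamma/2$ is found between $0.75$ and $0.80$ [4].

The usual explanations derive this power law from another one. Lillo, Mike and Farmer start from Pareto-distributed parent orders [5]. This mechanism has direct empirical support [6], and the Pareto law can be traced to the size distribution of funds [7]. Hawkes models start from a heavy-tailed excitation kernel [4, 8].

Two further bodies of work link the flow to price impact. Propagator models take the flow as given and find the impact kernel that keeps prices efficient [2, 8]. Optimal execution takes the kernel as given and finds the flow [9, 10, 11]. Recent equilibrium treatments also fix one of the two [12, 13].

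Kyle's model [14] is a natural place to determine both. Bernhardt, Seiler and Taub analyzed a stationary version in the frequency domain [15]. Vodret, Mastromatteo, Tóth and Benzaquen allowed correlated noise trades and obtained a propagator as the equilibrium pricing rule [1]. In their model the memory of the flow is an input. They close by suggesting that a rational agent tracking a target portfolio might generate it. Choi, Larsen and Seppi found that such an agent produces autocorrelated flow in a finite-horizon game [16]. To our knowledge, no power law has been derived in this setting from memoryless primitives.

We derive one here. Dividends are Markovian with relaxation time about $1/\epsilon$ trading periods, noise trades are uncorrelated, and targets are random walks. As trading becomes frequent, every equilibrium in execution schedules has an order flow ACF
$$
\Omega_\tau\sim\sqrt{\frac{a}{\pi\tau}}\qquad\text{for}\qquad \epsilon^{-1/3}\ll\tau\ll\frac1{\epsilon\log^2(1/\epsilon)},
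$$
where $a$ is of order $\epsilon$. The exponent does not depend on the preferences or the composition of the trackers, and a single class of identical trackers suffices.

The result has two restrictions. It concerns the high-frequency limit, in which the correlations are small and the range of the power law is long but finite. It also uses an information structure different from that of [1]: traders either do not watch the flow, or watch it as members of an anonymous crowd. Some such change is needed. With one insider and one tracker who both watch the flow, we show that a regular linear equilibrium can only have an exponential ACF.

Section 2 fixes notation and Section 3 describes the market. Section 4 states the main results, which Section 5 compares with existing models. Section 6 concludes. All proofs are in the appendices.

## 2 Notations

A real causal kernel $(X_\tau)_{\tau\ge0}$ is identified with $X(z)=\sum_\tau X_\tau z^\tau$, so that convolution becomes multiplication. Square-summable kernels form the space $H^2$, and those bounded in the unit disc form $H^\infty$. On the circle $z=e^{i\omega}$, we write $\langle f\rangle$ for the mean and $\|f\|_p$ for the corresponding norms. Identities on the circle hold almost everywhere. For $\alpha\in(0,1)$ we set
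$$
\epsilon=1-\alpha,\qquad s=|1-z|,\qquad m=|1-\alpha z|,\qquad \langle f\rangle_\alpha=(1-\alpha^2)\langle f/m^2\rangle .
$$
Then $m^2=\epsilon^2+\alpha s^2$, and $\langle f\rangle_\alpha=f(\alpha)$ for $f\in H^2$.

We use the following classical facts [17].

- If $f\ge0$ is even and $f$, $\log f$ are integrable, then $f=|B|^2$ for a unique outer $B\in H^2$ with $B(0)>0$. It satisfies $B(\alpha)^2=\exp\langle\log f\rangle_\alpha$.
- A nonzero analytic function with nonnegative real part is outer. An outer function with boundary values in $L^p$ belongs to $H^p$.
- The polynomial multiples of an outer $B\in H^2$ are dense in $H^2$ (Beurling).
- If $S\ge0$ is bounded and even, and $|f(\alpha)|^2\le C\langle S|f|^2\rangle$ for all $f\in H^2$, then $\log S$ is integrable (Szegő).

## 3 A market model with rational liquidity demand

### 3.1 Setup of the model

As in the Markovian case of [1], a stock pays a Gaussian AR(1) dividend with coefficient $\alpha$. Let $v_t$ be the expected sum of dividends from $t$ onward, given those paid before $t$. In suitable price units,
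$$
v_t=\alpha v_{t-1}+\xi^0_t ,
$$
where the news $\xi^0$ is a white noise of variance $w_0=1$. A share bought at price $p_t$ earns $v_t-p_t$ on average. All shocks below are centered, Gaussian and independent.

**Noise trader.** His trades $q^{\rm NT}_t$ form a white noise. We choose the volume unit so that its variance is one.

**Informed trader.** He observes $\xi^0$ and maximizes expected profit.

**Trackers.** There are $n\ge0$ classes. The target position of class $j$ is a random walk with increments $\xi^j_t$ of variance $w_j>0$. Besides trading costs, a tracker pays $\kappa_jD^2/2$ per period when his position misses the target by $D$, with $\kappa_j>0$. This is the usual inventory penalty of optimal execution [9]. We write $W=\sum_{j\ge1}w_j$.

**Market maker.** He observes the total flow $q$ and sets $p=Gq$, where $G$ is the propagator.

A unit shock of class $i$ is executed according to a schedule $R^i\in H^2$, so that
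$$
q_t=q_t^{\rm NT}+\sum_{i=0}^nq^i_t,\qquad q^i_t=\sum_{\tau\ge0}R^i_\tau\,\xi^i_{t-\tau}.
$$
The ACFs of $q$ and $q^i$ are $\Omega_\tau$ and $\Omega^i_\tau$. Their spectral densities are $\hat\Omega=1+\sum_i\hat\Omega^i$ and $\hat\Omega^i=w_i|R^i|^2$. The impact cost of a schedule is
$$
\mathcal I(R)=\sum_\tau R_\tau(GR)_\tau=\tfrac12\langle S|R|^2\rangle,\qquad S=2\operatorname{Re}G .
$$

**Definition.** An *equilibrium* consists of $G\in H^\infty$ and schedules $R^0,\dots,R^n$ such that:

- **(E1)** $R^0$ maximizes $\sum_\tau\alpha^\tau R_\tau-\mathcal I(R)$ over $H^2$.
- **(E2)** For $j\ge1$, $R^j$ minimizes $\mathcal I(R)+\frac{\kappa_j}2\sum_\tau D_\tau^2$ over the schedules whose unfilled part $D_\tau=1-R_0-\dots-R_\tau$ is square-summable.
- **(E3)** $(Gq)_t=\mathbb E[v_t\mid q_t,q_{t-1},\dots]$.

### 3.2 What the traders observe

These conditions give an exact equilibrium of two different games.

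In the *blind market*, each class is one long-lived trader who observes only his own shocks. He optimizes his expected payoff per period. His trade (for the informed trader) or his tracking error (for a tracker) may be any centered, square-integrable, time-invariant function of his current and past shocks.

In the *anonymous market*, past flows and prices are public. At each date a Poisson number of traders of each class arrives. Each brings one piece of news or one parent order, with independent centered sizes, identically distributed within the class. Their sum is $\xi^i_t$, which has variance $w_i$ but is now compound Poisson. The market maker uses the best linear predictor of $v_t$. A trader optimizes his total expected payoff. Given his own size, he may use any strategy affine in the past flow of the others, provided his trades and any unfilled order are square-summable in mean.

**Proposition 1.** *Every equilibrium in the sense of (E1)–(E3) is an equilibrium of both markets.*

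The anonymous case rests on a known property of Poisson games [18]: seen from one participant, the rest of the market has the law of the whole market.

## 4 The linear equilibrium

### 4.1 Equilibrium condition and existence

The three conditions reduce to a boundary problem for one analytic function.

**Proposition 2.** *Equilibria correspond to the functions $F\in H^2$ with $h=\operatorname{Re}F>0$ that satisfy, on the circle,*
$$
1=\frac{m^2}{|F|^2}+\frac{k}{2h}+\sum_{j=1}^n\frac{w_j\kappa_jm^2}{\kappa_j|F|^2+2cs^2h},\tag{1}
$$
*where*
$$
k=F(\alpha),\qquad c=\big(k\,e^{-\langle\log2h\rangle_\alpha}\big)^{1/2}.\tag{2}
$$
*With $Q=F/(1-\alpha z)$ and $T=2h/|F|^2$, the equilibrium is given by*
$$
G=\frac cF,\qquad\hat\Omega=|Q|^2,\qquad\hat\Omega^0=\frac k{m^2T},\qquad\hat\Omega^j=\frac{w_j\kappa_j}{\kappa_j+cs^2T}.\tag{3}
$$
*The price is an AR(1) process with coefficient $\alpha$ and innovation variance $c^2$. Moreover,*
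$$
2^{-1/2}\le c\le1,\qquad 1-\alpha^2\le k\le k_+:=4(1+W)\epsilon.\tag{4}
$$

The three terms in (1) are the shares of the flow at frequency $\omega$ due to noise, information and tracking.

**Theorem 1.** *An equilibrium exists for every $\alpha\in(0,1)$, every $n\ge0$ and all positive $w_j,\kappa_j$.*

We do not claim uniqueness. The results below hold for every equilibrium.

### 4.2 Universal properties at high frequency

Shrink the trading period while keeping fixed the relaxation time of dividends and all variances and penalties per unit of calendar time. In our units, $\epsilon$ and the $\kappa_j$ then vanish at the same rate, and the $w_j$ stay constant. We only need the weaker assumption that, for some fixed $M$,
$$
\epsilon\le\tfrac12,\qquad W\le M,\qquad\kappa_j\le M\epsilon\quad\text{for all }j.\tag{HF}
$$
Define
$$
a_0=\frac k2,\qquad a_j=\frac{\alpha w_j\kappa_j}{2c},\qquad a=\sum_{i=0}^na_i,\qquad b=(2a)^{1/3},\qquad L=\log\frac1\epsilon .
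$$
By (4), $a$ is of order $\epsilon$. The scaling function is
$$
\mathcal C(t)=\frac1{2\pi}\int_0^2(1+x)\sqrt{\frac{2-x}x}\;e^{-xt}\,dx .\tag{5}
$$
It decreases from $\mathcal C(0)=3/4$. The singularity at $x=0$ gives $\mathcal C(t)\sim(2\pi t)^{-1/2}$ as $t\to\infty$.

**Theorem 2.** *Assume (HF). There is a constant $C$, depending only on $M$, such that in every equilibrium, for all $\tau\ge0$ and $0\le i\le n$,*
$$
\big|\Omega_\tau-\delta_{\tau,0}-b^2\mathcal C(b\tau)\big|\le C\epsilon L,\qquad\Big|\Omega^i_\tau-\frac{a_i}a\,b^2\mathcal C(b\tau)\Big|\le C\epsilon L .
$$
*In particular, $b^{-2}\Omega_{\lceil t/b\rceil}\to\mathcal C(t)$ uniformly in $t>0$ as $\epsilon\to0$.*

The limiting ACF is therefore non-integrable and contains no parameter. Each class contributes the same shape. When $\sum_jw_j\kappa_j$ is large compared with $(1+W)\epsilon$, the bounds (4) show that almost all the memory comes from the trackers.

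**Corollary.** *Let $\epsilon\to0$ under (HF), with any choice of equilibria. If $\epsilon^{1/3}\tau\to\infty$ and $\epsilon L^2\tau\to0$, then*
$$
\Omega_\tau\sim\sqrt{\frac a{\pi\tau}},\qquad\operatorname{Var}\Big(\sum_{t=1}^\tau q_t\Big)-\tau\sim\frac83\sqrt{\frac a\pi}\;\tau^{3/2},\qquad1-\frac{G_\tau}{G_0}\sim2\sqrt{\frac{a\tau}\pi}.
$$

In this range the cumulated flow has the variance of a Brownian motion plus a fractional one with Hurst exponent $3/4$. The price is diffusive there, since it is AR(1) and $\epsilon\tau\to0$.

**Origin of the exponent.** The following heuristic guides the proof. Write $Q=1+\phi$ with $\phi$ small, at frequencies $\epsilon\ll\omega\ll\epsilon^{1/3}$. The strategic flow has spectral density $\hat\Omega-1\approx2\operatorname{Re}\phi$. Efficient pricing makes impact transient, which creates a trading cost $m^2T\approx2\omega\operatorname{Im}\phi$. By (3), optimal traders keep the product of flow and cost close to $2a$. Hence $\operatorname{Im}\phi^2\approx a/\omega$, and causality suggests $\phi\approx(ia/\omega)^{1/2}$. The square root appears because the same function measures both the persistence of the flow and the cost of trading quickly.

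## 5 Relation with existing models

### 5.1 Kyle models with a known population

In [1, 15], insiders watch the flow and hide in it. This camouflage has a counterpart for trackers.

Consider the Gaussian market with one informed trader and $n$ trackers, all long-lived. Each observes his own shocks and the past total flow, and optimizes his expected payoff per period. Call a stationary Nash equilibrium in linear feedback rules, with competitive pricing, *regular* if:

- trades and tracking errors are square-integrable causal linear functions of the shocks;
- a deviation $\delta$ in the trades of agent $i$ moves the price by $\Lambda^i\delta$, reactions of the others included, where $\sum_\tau|\Lambda^i_\tau|<\infty$ and $\Lambda^0\ne0$.

**Proposition 3.** *In any regular equilibrium of this game, there are real numbers $A_j$ and $\theta_j\in(-1,1)$ such that $\Omega_\tau=\sum_{j=1}^nA_j\theta_j^{\tau-1}$ for all $\tau\ge1$.*

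Thus adding one flow-watching tracker to the model of [1] with uncorrelated noise gives at most one exponential. An anonymous crowd of identical trackers and informed traders gives the power law.

### 5.2 Propagator and order-splitting models

The anonymous market resembles that of [5], in that independent parent orders are executed gradually. Here, however, they may all have the same absolute size and the same urgency. This mechanism does not replace heavy tails. The correlations in Theorem 2 are $O(\epsilon^{2/3})$, so it does not account for the large amplitude seen in trade signs.

For the same reason, the Corollary describes only the onset of impact decay. The law $G_\tau\propto\tau^{-(1-\gamma)/2}$ of [2] concerns scales at which the correlated flow dominates the variance. Our regime is the short-time side of the mixed fractional description of [4].

The value $3/4$ is special for that description. For Hurst exponents in $(1/2,1)$, the sum of a Brownian motion and an independent fractional one is equivalent in law to a Brownian motion exactly when the exponent exceeds $3/4$ [19]. The equilibrium exponent thus coincides with the threshold at which a fractional flow becomes detectable.

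## 6 Conclusion

Optimal scheduling and competitive pricing together produce a power law in the order flow, although no primitive of the market contains one. In the high-frequency limit the exponent is $1/2$, and the whole correlation function is universal. This confirms the suggestion of [1] that target tracking can create long-range correlations, for the information structures of Section 3.2.

Two questions remain open. One is whether the equilibrium is unique. The other is whether the exponent survives when a single insider who watches the flow faces an anonymous crowd of trackers.

## Appendix A. The equilibrium condition

We prove Proposition 2. The best responses are Wiener–Hopf computations of the kind used in [11, 15].

### A.1 Best responses

**Market maker.** Let $Q$ be the outer factor of $\hat\Omega\ge1$. Then $\iota=Q^{-1}q$ is a unit white noise with the same past as $q$. For $\tau\ge0$,
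$$
\mathbb E[v_t\iota_{t-\tau}]=c\,\alpha^\tau,\qquad c:=R^0(\alpha)/Q(\alpha).
$$
So (E3) says that $p_t=\alpha p_{t-1}+c\iota_t$. Equivalently, $G=c/F$ with $F=(1-\alpha z)Q$.

**Informed trader.** Condition (E1) holds if and only if $S\ge0$ and $\langle S\overline{R^0}f\rangle=f(\alpha)$ for all $f\in H^2$. By Cauchy–Schwarz and Szegő's theorem, $\log S$ is then integrable. Write $S=|B|^2$ with $B$ outer. Since $BH^2$ is dense, the first-order condition becomes $\langle\overline{BR^0}g\rangle=g(\alpha)/B(\alpha)$ for all $g\in H^2$. That is,
$$
R^0=\frac1{(1-\alpha z)B(\alpha)B}.\tag{6}
$$

**Trackers.** Fix $\kappa=\kappa_j$, and let $K\in H^\infty$ be outer with $|K|^2=1+s^2S/\kappa$. We claim that $R=1/K$ is the unique minimizer in (E2).

To check admissibility, write $\log|K|=s^2g$ with $g$ bounded, and choose $\Gamma\in H^2$ with $\operatorname{Re}\Gamma=g$. Comparing real parts on the circle gives
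$$
\log K=(1-z)\,\frac{(1+z)\Gamma(0)-(1-z)\Gamma}z\in(1-z)H^2 .
$$
Since $|K|\ge1$ in the disc, $|1-1/K|\le|\log K|$. Hence $D=(1-R)/(1-z)$ belongs to $H^2$.

The cost is strictly convex in $D$. Its gradient is the projection on $H^2$ of
$$
\kappa D-(1-\bar z)SR=\kappa\,\overline{zKD}.\tag{7}
$$
To verify (7), multiply by $1-z$: both sides become $\kappa(1-\bar K)$. The right side is orthogonal to $H^2$, which proves the claim.

### A.2 Closing the system

In an equilibrium, set $k=F(\alpha)=(1-\alpha^2)Q(\alpha)$. Equation (6) gives $c=1/(kB(\alpha)^2)>0$. Since $S=cT$ and $S>0$, we have $h>0$. Since $F$ is outer, $B(\alpha)^2=ck^{-2}\exp\langle\log2h\rangle_\alpha$. These relations give (2) and (3). Dividing $\hat\Omega=1+\sum_i\hat\Omega^i$ by $\hat\Omega=|F|^2/m^2$ gives (1).

Conversely, let $F$ solve (1) and (2). Then $F$ is outer, $|F|\ge m$ and $2h\ge k$. Thus $G=c/F\in H^\infty$, and $\log S$ is integrable. Define the schedules as in A.1. By (2), $B(\alpha)^2=1/(ck)$, so the outer function (6) satisfies $|R^0|^2=k/(m^2T)\le|Q|^2$ and lies in $H^2$. Equation (1) says that the total spectral density is $|Q|^2$. Finally $R^0(\alpha)/Q(\alpha)=c$, so (E3) holds.

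The bounds (4) follow from the next lemma.

**Lemma.** *Let $F\in H^2$ have $h>0$ and solve (1) with arbitrary constants $c,k>0$. Then $1-\alpha^2\le F(\alpha)\le(k+k_+)/2$. If $k=F(\alpha)$, then also $k\le\exp\langle\log2h\rangle_\alpha\le2k$.*

*Proof.* The function $Q$ is outer with $|Q|\ge1$ on the circle, so $Q\ge1$ on $(-1,1)$. This gives the lower bound. Multiplying (1) by $2h$ gives
$$
k\le2h\le k+(1+W)m^2T .
$$
Since $T=2\operatorname{Re}(1/F)$, we have $\langle m^2T\rangle_\alpha=2(1-\alpha^2)/Q(0)\le4\epsilon$. Averaging gives the upper bound. The last assertion follows from $2h\ge k$ and Jensen's inequality. ∎

## Appendix B. Existence

We prove Theorem 1. For fixed $c$ and $k$, equation (1) is a nonlinear Riemann–Hilbert problem of a type studied in [20]. We give a direct argument that also determines the two constants. In this appendix, $C$ may depend on all the model parameters.

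**i) The boundary curve.** Let $(c,k)\in\mathcal B=[2^{-1/2},1]\times[1-\alpha^2,k_+]$. Replace $|F|^2$ by $h^2+x^2$ in the right side of (1), and call the result $\mathcal N$. It decreases strictly from $\infty$ to $0$ as $h$ runs over $(0,\infty)$. So $\mathcal N=1$ has a unique root $h=\mathcal F(\omega,x;c,k)$, which is smooth, and even in both $\omega$ and $x$.

From $k/(2h)\le\mathcal N\le k/(2h)+4(1+W)/h^2$ we get $k/2\le\mathcal F\le C$. On this range, $-\partial_h\mathcal N\ge k/(2h^2)$ is bounded below, and $\partial_\omega\mathcal N$ is bounded uniformly in $x$. Hence $|\partial_\omega\mathcal F|\le C$.

**ii) Finite-dimensional problem.** Let $\Pi_N$ be the orthogonal projection on even trigonometric polynomials of degree at most $N$. For such a polynomial $h$, let $\tilde h$ be its harmonic conjugate, and put $g=\mathcal F(\cdot,\tilde h;c,k)$. Consider the map
$$
(h,c,k)\longmapsto\Big(\Pi_Ng,\ \big(ke^{-\langle\log2g\rangle_\alpha}\big)^{1/2},\ \langle g\rangle_\alpha\Big),
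$$
with the last two entries truncated to the intervals defining $\mathcal B$. It maps $\{\|h\|_2\le C\}\times\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point.

**iii) Compactness.** At a fixed point, test $h=\Pi_Ng$ against the even polynomial $\tilde h'$. With $h_l$ the Fourier coefficients of $h$, integration by parts gives
$$
\sum_l|l|\,h_l^2=\langle h\tilde h'\rangle=\langle g\tilde h'\rangle=-\Big\langle\int_0^{\tilde h}\partial_\omega\mathcal F\,dx\Big\rangle\le C\|\tilde h\|_1\le C',
$$
uniformly in $N$. Along a subsequence, $h$ and $\tilde h$ therefore converge in $L^2$, and $(c,k)$ converges. By bounded convergence, the limit satisfies $h=\mathcal F(\cdot,\tilde h;c,k)$ and the two truncated equations. Thus $F=h+i\tilde h\in H^2$ solves (1).

**iv) Removing the truncation.** Since $k\le k_+$, the Lemma places $\langle h\rangle_\alpha=F(\alpha)$ in $[1-\alpha^2,k_+]$. So $k=F(\alpha)$. The last part of the Lemma then shows that the equation for $c$ is not truncated either. Hence (2) holds, and Proposition 2 applies. ∎

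## Appendix C. The high-frequency limit

We prove Theorem 2 and its Corollary. Constants now depend only on $M$. We use
$$
\epsilon/2\le a\le C\epsilon,\qquad m\ge\epsilon,\qquad\langle1/m\rangle\le CL,\qquad\langle1/m^2\rangle\le1/\epsilon .
$$

### C.1 A linearizing transformation

On the circle, set $Z=F-m^2/F$. Since $2h=m^2T\hat\Omega$,
$$
2\operatorname{Re}Z=m^2T(\hat\Omega-1).
$$
From (3) and $m^2=\epsilon^2+\alpha s^2$,
$$
m^2T\hat\Omega^i=2a_i+r_i,\qquad r_0=0,\qquad r_j=\Big(\epsilon^2T-\frac{\alpha\kappa_j}c\Big)\hat\Omega^j .\tag{8}
$$
So $2\operatorname{Re}Z=2a+r$, where $r=\sum_jr_j$. We have $T\le2/|F|\le2/\epsilon$ and $\sum_{j\ge1}\hat\Omega^j\le\min(W,\hat\Omega-1)$. Therefore
$$
\sum_j|r_j|\le C\epsilon\min(1,\hat\Omega-1).\tag{9}
$$

Next, $m^2/F=(1-\alpha/z)/Q$, so $Z$ extends to the disc with a single simple pole at $0$. Adding a term that is purely imaginary on the circle removes it:
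$$
\Psi:=Z+\frac\alpha{Q(0)}\Big(z-\frac1z\Big)\in H^2 .
$$
A real kernel in $H^2$ is determined by its real part on the circle. Hence
$$
\Psi=a+\rho,\qquad2\operatorname{Re}\rho=r,\qquad\|\rho\|_2\le\|r\|_2 .\tag{10}
$$

We now recover $\hat\Omega$ from $Z$. Write $F/m=e^{u+i\vartheta}$, where $u=\log|Q|\ge0$ and $\cos\vartheta>0$. Put $y=\sinh u$ and $\zeta=Z/(2m)=\sinh(u+i\vartheta)$. Then $\operatorname{Re}\zeta=y\cos\vartheta$ and $|\zeta|^2=y^2+\sin^2\vartheta$, so
$$
X:=|\zeta|^2-1+2i\operatorname{Re}\zeta=(y+i\cos\vartheta)^2 .
$$
Square roots of points in the closed upper half-plane are taken in the first quadrant. Set
$$
\psi=\frac\Psi{2m},\qquad\beta=\frac{\alpha\sin\omega}{Q(0)\,m}.
$$
Then $\zeta=\psi-i\beta$, and $|\beta|\le1$ because $m\ge\alpha|\sin\omega|$. We obtain the exact formula
$$
y=\operatorname{Re}\sqrt X,\qquad X=-(1-\beta^2)+|\psi|^2-2\beta\operatorname{Im}\psi+2i\operatorname{Re}\psi .\tag{11}
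$$
Since $\hat\Omega-1=2ye^u$ and $1\le e^u\le1+2y$, and since $u\ge\log(1+y)$, we also have
$$
0\le\hat\Omega-1-2y\le4y^2,\qquad0\le y-u\le y^2.\tag{12}
$$

### C.2 A priori bounds

We have $y^2=(|X|+\operatorname{Re}X)/2$ and $1-\beta^2\ge0$, so (11) gives $y^2\le|\psi|^2+2|\psi|$. With (12), this yields $\min(1,\hat\Omega-1)^2\le C|\psi|$. By (9), (10) and Cauchy–Schwarz,
$$
\|\rho\|_2^2\le C\epsilon^2\langle|\psi|\rangle\le C\epsilon^2\big(\epsilon L+\epsilon^{-1/2}\|\rho\|_2\big).
$$
As $\|\rho\|_2$ is finite, it follows that
$$
\|\rho\|_2^2\le C\epsilon^3L.\tag{13}
$$
Consequently $\langle|\psi|\rangle$, $\langle|\psi|^2\rangle$ and $\langle y^2\rangle$ are all at most $C\epsilon L$. By (12),
$$
\|\hat\Omega-1-2y\|_1+\|u-y\|_1\le C\epsilon L.\tag{14}
$$
Define $\nu=Q(0)^2/\alpha-1>0$. Since $\log Q(0)=\langle u\rangle\le\|y\|_2$,
$$
\nu\le C(\epsilon L)^{1/2},\qquad\nu=2\langle y\rangle+O(\epsilon L).\tag{15}
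$$

### C.3 Reduction to one unknown

Let
$$
X_\nu=-\nu-\frac{s^2}4+\frac{ia}s,\qquad f_\nu=\operatorname{Re}\sqrt{X_\nu}\le\sqrt{a/s}.
$$
We claim that
$$
\|y-f_\nu\|_1\le C\epsilon L.\tag{16}
$$

The arc $s<\epsilon$ contributes at most $C\epsilon^{1/2}\|y\|_2+C\epsilon\le C\epsilon L$.

On the arc $s\ge\epsilon$, we use $|m-s|\le\epsilon$, $m\ge s/\sqrt2$ and the identity
$$
(1+\nu)\beta^2=\Big(1-\frac{\epsilon^2}{m^2}\Big)\Big(1-\frac{s^2}4\Big).
$$
Substituting $\psi=(a+\rho)/(2m)$ in (11) gives
$$
|(1+\nu)X-X_\nu|\le C\Big(\frac{\epsilon^2+|\rho|^2}{s^2}+\frac{|\rho|+\nu a}s\Big).
$$
The square roots of $(1+\nu)X$ and $X_\nu$ lie in the first quadrant, so their sum has modulus at least $|X_\nu|^{1/2}\ge(a/s)^{1/2}$. Hence
$$
\big|\sqrt{1+\nu}\;y-f_\nu\big|\le\frac C{\sqrt\epsilon}\Big(\frac{\epsilon^2+|\rho|^2}{s^{3/2}}+\frac{|\rho|+\nu a}{s^{1/2}}\Big).
$$
The integral of the right side over $s\ge\epsilon$ is at most
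$$
C\big(\epsilon+\epsilon^{-2}\|\rho\|_2^2+\epsilon^{-1/2}L^{1/2}\|\rho\|_2+\nu\epsilon^{1/2}\big)\le C\epsilon L,
$$
by (13) and (15). Dropping the factor $\sqrt{1+\nu}$ costs at most $\nu\|y\|_1\le C\epsilon L$. This proves (16). With (15), it gives
$$
\nu=2\langle f_\nu\rangle+O(\epsilon L).\tag{17}
$$

### C.4 The explicit solution

Put $\nu_*=3b^2/4$ and
$$
\varphi(\sigma)=\tfrac12\Big[\sigma-(\sigma-b)\sqrt{1+2b/\sigma}\,\Big],
$$
with the principal square root. This function is analytic off $[-2b,0]$. It is $O(1/\sigma)$ at infinity and $O(|\sigma|^{-1/2})$ at $0$. Cauchy's formula around the cut gives
$$
\varphi(\sigma)=\int_0^{2b}\frac{\lambda(dx)}{\sigma+x},\qquad\lambda(dx)=\frac{x+b}{2\pi}\sqrt{\frac{2b-x}x}\,dx .
$$
Since $b^3=2a$, we have $(\varphi-\sigma/2)^2=\sigma^2/4-\nu_*+a/\sigma$. At $\sigma=-is$ this equals $X_{\nu_*}$, and $\operatorname{Re}\varphi>0$. Therefore
$$
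f_{\nu_*}=\int\frac x{x^2+s^2}\,\lambda(dx).
$$
Write $x=2\sinh(\eta/2)$. The Fourier coefficient of order $\tau\ge0$ of $2x/(x^2+s^2)$ is $e^{-\eta\tau}/\cosh(\eta/2)$. This equals $e^{-x\tau}+O(x^2)$ uniformly in $\tau$, because $0\le e^{-\eta\tau}-e^{-x\tau}\le(x-\eta)/\eta$. As $b^4\le C\epsilon$,
$$
2\langle f_{\nu_*}\bar z^{\,\tau}\rangle=b^2\mathcal C(b\tau)+O(\epsilon).\tag{18}
$$

At $\tau=0$, this reads $\nu_*=2\langle f_{\nu_*}\rangle+O(\epsilon)$. Subtracting from (17),
$$
(\nu-\nu_*)+2\langle f_{\nu_*}-f_\nu\rangle=O(\epsilon L).
$$
Now $\partial_\nu f_\nu=-\operatorname{Re}\big(1/(2\sqrt{X_\nu})\big)<0$. So $f_{\nu_*}-f_\nu$ has the sign of $\nu-\nu_*$ at every frequency, and $\|f_\nu-f_{\nu_*}\|_1\le C\epsilon L$. With (14) and (16), we conclude that
$$
\|\hat\Omega-1-2f_{\nu_*}\|_1+\|u-f_{\nu_*}\|_1\le C\epsilon L.\tag{19}
$$
Equations (18) and (19) give the first estimate of Theorem 2.

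For the second, (8) implies $(2a+r)\hat\Omega^i=(2a_i+r_i)(\hat\Omega-1)$. Using $\hat\Omega^i\le\hat\Omega-1$, (9) and (12),
$$
\Big|\hat\Omega^i-\frac{a_i}a(\hat\Omega-1)\Big|\le C(\hat\Omega-1)\min(1,\hat\Omega-1)\le Cy^2 .
$$
The right side has mean at most $C\epsilon L$. Uniform convergence follows because $\mathcal C$ is Lipschitz, $b\to0$ and $\epsilon L/b^2\to0$. ∎

### C.5 Proof of the Corollary

In the stated range, $b\tau\to\infty$ and $\epsilon L=o(\sqrt{a/\tau})$. The tail of $\mathcal C$ gives the formula for $\Omega_\tau$.

The variance equals $\sum_{|l|<\tau}(\tau-|l|)\Omega_l$. Insert Theorem 2 and use $\mathcal C(t)\le Ct^{-1/2}$ for domination. The excess over $\tau$ is then asymptotic to $2\sqrt{a/\pi}\int_0^\tau(\tau-l)\,l^{-1/2}dl$, which is the stated value.

For the propagator, write $G/G_0=e^{-\ell}/(1-\alpha z)$ with $\ell=\log(Q/Q(0))$. By (18) and (19), for $l\ge1$,
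$$
\ell_l=2\langle u\bar z^{\,l}\rangle=b^2\mathcal C(bl)+O(\epsilon L).
$$
So both $\sum_{l\le\tau}\ell_l$ and $\sum_{l\le\tau}|\ell_l|$ are asymptotic to $2\sqrt{a\tau/\pi}$, which tends to zero. In the coefficient of $z^\tau$, the nonlinear terms of $e^{-\ell}$ contribute $O(a\tau)$. Replacing the powers of $\alpha$ by one costs $O(\epsilon\tau)$. Both errors are $o(\sqrt{a\tau})$. ∎

## Appendix D. The role of the public order flow

### D.1 Proof of Proposition 1

The pricing rule is correct in both markets, because it depends only on second moments.

In the blind market, the shocks of the other agents are centered and independent of a trader's strategy, so they drop out of his expected payoff. What remains is a concave quadratic functional, since $S\ge0$. At the equilibrium strategy, its gradient is his shock process filtered by $(1-\alpha z)^{-1}-SR^0$ for the informed trader, and by the negative of (7) for a tracker. Both filters are orthogonal to $H^2$. The gradient therefore involves only future shocks and is orthogonal to every admissible perturbation.

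In the anonymous market, consider a trader who arrives at time $0$ with size $\xi$. Mark with a circle the quantities generated by everyone else. By the Poisson property, $(v^\circ,q^\circ,p^\circ)$ is independent of $\xi$ and has the equilibrium law of $(v,q,p)$. It does not react to his trades $Y_t$. Given $\xi$, each $Y_t$ is affine in the past of $q^\circ$, so
$$
\mathbb E\big[Y_t(v_t^\circ-p_t^\circ)\mid\xi\big]=0 .
$$
An informed trader's payoff is thus the expectation of $\xi\sum_t\alpha^tY_t-\mathcal I(Y)$. A tracker's cost is the expectation of $\mathcal I(Y)+\frac{\kappa_j}2\sum_t(\xi-Y_0-\dots-Y_t)^2$. By (E1) and (E2), the choice $Y=\xi R^i$ optimizes these expressions path by path. ∎

### D.2 Proof of Proposition 3

Let $\iota$ be the normalized innovation of the equilibrium flow, so that $q=Q\iota$. A deviating trader can reconstruct its past, because he knows the linear reactions to his own deviation. He may therefore perturb his strategy by any finite combination of $\iota_{t-1},\iota_{t-2},\dots$. Such a perturbation is orthogonal to the equilibrium value of $v_t-p_t$. The second-order conditions give, on the circle,
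$$
\operatorname{Re}\Lambda^0\ge0,\qquad\kappa_j+2s^2\operatorname{Re}\Lambda^j\ge0 .
$$

Perturbing the informed trade by $\iota_{t-\tau}$ gives $\sum_l\Lambda^0_l\,\mathbb E[q^0_t\iota_{t-\tau-l}]=0$ for all $\tau\ge1$. Since $\Lambda^0$ is outer, Beurling's theorem yields $\mathbb E[q^0_t\iota_{t-\tau}]=0$ for all $\tau\ge1$.

For tracker $j$, let $D^j_t$ be the tracking error and put $d_\tau=\mathbb E[D^j_t\iota_{t-\tau}]$. Since $q^j_t=\xi^j_t+D^j_{t-1}-D^j_t$, we have $\mathbb E[q^j_t\iota_{t-\tau}]=d_{\tau-1}-d_\tau$ for $\tau\ge1$. Perturbing his position by $\iota_{t-\tau}$ gives
$$
\sum_{l\ge0}\Lambda^j_l\,(d_{\tau+l-1}-2d_{\tau+l}+d_{\tau+l+1})=\kappa_jd_\tau,\qquad\tau\ge1 .
$$
Thus $d$ is orthogonal to $\chi H^2$, where $\chi=(1-z)^2\Lambda^j-\kappa_jz$.

On the circle, $\chi=-z(\kappa_j+s^2\Lambda^j)$, and the bracket has real part at least $\kappa_j/2$. By the argument principle, $\chi$ has exactly one zero $\theta_j$ in the closed disc, and this zero is real and interior. So $\chi H^2=(z-\theta_j)H^2$, and $d_\tau=d_0\theta_j^\tau$.

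The noise trade is independent of the past. Summing over agents, $Q_\tau=\mathbb E[q_t\iota_{t-\tau}]$ is a linear combination of the $\theta_j^{\tau-1}$ for $\tau\ge1$. The same then holds for $\Omega_\tau=\sum_{l\ge0}Q_lQ_{l+\tau}$. ∎
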